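\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Uc}{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Portfolio diversification when correlations are learned:\\ the robust dynamic mean-variance frontier in Gaussian markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation ambiguity can make a robust dynamic mean-variance investor under-diversify, yet correlations can be estimated accurately from frequent observations. We determine what this estimation is worth to an investor who trades over $n$ periods in a Gaussian market with constant unknown drift and covariance. If a strategy has expected gain $m(\Sigma)$ under the covariance $\Sigma$ and its least favourable drift, then its variance is at least $m^2/V+|\nabla m|^2/n$, up to an explicit factor which equals one when the drift is known. Here $V$ is the squared Sharpe ratio available when $\Sigma$ is known, and the gradient is taken in the Fisher metric. This bound is asymptotically attained in all models at once, provided that the number of assets, the conditioning of the ambiguity set, the cumulated risk premium and the slope of $\log m$ are $n^{o(1)}$, and that the cumulated premium stays away from zero. In that regime we obtain a separation principle with learning. Under a variance budget imposed in every model, one strategy is asymptotically best for every covariance, and its performance is the largest solution of an eikonal inequality. The number of observations needed is exponential in the cumulated risk premium. For uncorrelated assets with Sharpe ratio $\beta$, a fixed horizon $T$ and an ambiguous common correlation, the exponential gain from diversification stops at $\log n/(\beta^2T)$ assets.
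\end{abstract}

\section{Introduction}

Investors hold more concentrated portfolios than mean-variance theory recommends, see e.g.\ \cite{FP}, and ambiguity is one of the leading explanations. In one-period models, ambiguity about expected returns keeps an investor out of some assets \cite{GUW}. Ambiguity about dependence can leave her with a single one \cite{LZ,JLTZ,LL}. Pham, Wei and Zhou \cite{PWZ}, building on \cite{IP}, treat both kinds of ambiguity in the dynamic mean-variance problem of \cite{LN,ZL}. Their separation principle says that the robust investor acts as if the true model were the one with the smallest risk premium, and they deduce when she under-diversifies.

In a dynamic model this explanation faces an objection. Unlike drifts, covariances can be estimated to any precision by sampling often enough \cite{Merton}. With constant parameters and continuous observation, the correlation is known immediately. Why should the investor not estimate it and collect the gains from diversification? In \cite{PWZ}, learning is represented by ambiguity sets which shrink along a deterministic schedule. That formulation cannot answer the question, since it leaves out the randomness of the estimates.

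Other work on learning addresses different questions. Bayesian learning of the drift in the dynamic mean-variance problem is solved in \cite{DNP}, and with smooth ambiguity aversion in \cite{BM}. In both papers the covariance is known and performance is averaged over a prior. Regret bounds for reinforcement learning are proved in \cite{HJZ}, a general model of learning under ambiguity is developed in \cite{ES}, and estimation risk in one period is studied in \cite{KZ,DGU}. We are not aware of a description of the means and variances that one dynamic strategy can deliver simultaneously across a set of covariance matrices.

Our purpose is to give such a description. We use the ellipsoidal ambiguity sets of \cite{PWZ}, with constant parameters and $n$ observation dates, and allow every square-integrable strategy based on the observed returns. There are three contributions.

(1) We find the efficient frontier with learning (Theorem \ref{frontier}). The variance of a strategy is at least the sum of two terms: the classical price of the expected gain, and a price for making the expected gain depend on the unknown covariance. This lower bound holds for all sample sizes and dimensions, with an explicit correction for drift ambiguity. An explicit strategy attains it asymptotically for profiles of expected gain with moderate logarithmic slope, under a condition {\bf (A)} which says that data are abundant.

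(2) We deduce a separation principle with learning (Theorem \ref{separation}). Suppose that a variance budget must be met in every model. Under {\bf (A)}, one strategy asymptotically maximizes, for all covariances simultaneously, the expected gain under the worst drift. Up to a factor $\sqrt2$, its gain per unit of budgeted standard deviation is
\[
\min_{\Sigma'}\Big\{\text{Sharpe ratio available when $\Sigma'$ is known}\;+\;\sqrt n\times\text{Fisher distance from $\Sigma$ to $\Sigma'$}\Big\}.
\]
Dropping the second term gives the minimization of \cite{PWZ}. Letting $n\to\infty$ in a fixed market gives the solution with known covariance. For the penalized criterion used in \cite{PWZ}, we obtain the corresponding value up to absolute constants (Theorem \ref{penalized}).

(3) We locate the transition between these extremes, again under {\bf (A)}. Let $r^*$ be the smallest risk premium in the ambiguity set, and $r(\Sigma)$ the premium under the true covariance and its worst drift. The logarithm of one plus the squared performance is asymptotically the median of $r^*T$, $\log n$ and $r(\Sigma)T$. So the robust solution remains a good approximation until the number of observations is exponential in $r^*T$, and the exponential gain from diversification stops at a number of assets logarithmic in $n$. We give sharp constants for long horizons and for a class of large markets.

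The lower bound combines the inequalities of Hansen and Jagannathan \cite{HJ} and of Cram\'er and Rao \cite{Rao}. They add because their test variables are orthogonal. Reading the Cram\'er--Rao bound as a differential inequality is an idea of Hodges and Lehmann \cite{HL51}. Optimizing in some models subject to a guarantee in others goes back to \cite{HL52}, see also \cite{BL}. The main work here is to show that no further obstruction exists.

The paper is organized as follows. Part I contains the formulation (Section 2) and the main theorems (Section 3). Part II contains the consequences for diversification (Section 4) and a numerical example (Section 5). The Appendix collects the remaining proofs.

\section*{Part I: Theoretical developments}

\section{Problem formulation}

\subsection{Model uncertainty setting}

There are $d$ risky assets and a risk-free asset with zero interest rate. The horizon $[0,T]$ is divided into $n$ periods of length $h=T/n$. Under $\Pb_{b,\Sigma}$ the returns $\xi_1,\dots,\xi_n$ are independent with law $N(bh,\Sigma h)$. They are the increments of the cumulated return process of \cite{PWZ} when its coefficients are constant.

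Write $|x|_\Sigma^2=x^\top\Sigma^{-1}x$. The ambiguity set is
\[
\Theta=\{(b,\Sigma):\ \Sigma\in\Gamma,\ |b-\hat b|_\Sigma\le\delta\},
\]
and throughout the paper we assume

\medskip
\noindent{\bf (H)}\quad $\Gamma$ is a compact convex set of positive definite matrices, and $0\le\delta<\min_\Gamma|\hat b|_\Sigma$.

\medskip
\noindent Correlation ambiguity is the case where all matrices in $\Gamma$ have the same diagonal. Ambiguous volatilities are also allowed. Given $\Sigma$, the least favourable drift, its (squared) risk premium and the associated allocation are
\[
b^*(\Sigma)=\Big(1-\frac{\delta}{|\hat b|_\Sigma}\Big)\hat b,\qquad r(\Sigma)=(|\hat b|_\Sigma-\delta)^2,\qquad \kappa(\Sigma)=\Sigma^{-1}b^*(\Sigma).
\]
Let $\Sigma^*$ minimize $r$ on $\Gamma$, and put $r^*=r(\Sigma^*)$.

The Fisher norm at $\Sigma$ of a symmetric matrix $M$ is defined by
\[
\|M\|_\Sigma^2=\tfrac12\tr(\Sigma^{-1}M\Sigma^{-1}M).
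\]
We denote by $\dist(\Sigma,\Sigma')$ the infimum of $\int\|\dot\Sigma_t\|_{\Sigma_t}dt$ over piecewise $C^1$ paths in $\Gamma$ from $\Sigma$ to $\Sigma'$. The slope of a Lipschitz function $u$ on $\Gamma$ is
\[
|\nabla u|(\Sigma)=\limsup_{\Gamma\ni\Sigma'\to\Sigma}\frac{|u(\Sigma')-u(\Sigma)|}{\|\Sigma'-\Sigma\|_\Sigma},
\]
taken to be zero if $\Gamma$ is a singleton. The variation of $u$ along a path is at most $\int|\nabla u|(\Sigma_t)\|\dot\Sigma_t\|_{\Sigma_t}dt$. Since $\Gamma$ is convex, distance functions have slope at most one. Differentiating $\Sigma_t^{-1}$ gives
\begin{equation}\label{logR}
\Big|\frac{d}{dt}\log|\hat b|^2_{\Sigma_t}\Big|\le\|\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}\|_{\rm op}\le\sqrt2\,\|\dot\Sigma_t\|_{\Sigma_t}.
\end{equation}

In asymptotic statements $n\to\infty$, and $d,T,\Gamma,\hat b,\delta$ may depend on $n$. Let $\bar R=\max_\Theta|b|_\Sigma^2$, and let $L$ be the smallest number such that $\Sigma'\preceq L\Sigma$ for all $\Sigma,\Sigma'\in\Gamma$. Our constructions use the condition

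\medskip
\noindent{\bf (A)}\quad $d+L+\bar RT\le n^{o(1)}$ and $\liminf r^*T>0$.

\medskip
\noindent It covers a fixed market with a fixed horizon, a fixed market with $T$ proportional to $\log n$, and markets whose size grows more slowly than every power of $n$.

\subsection{Robust mean-variance problems}

A strategy $\alpha$ specifies the amounts $\alpha_k\in\R^d$ invested in period $k$ as Borel functions of $\xi_1,\dots,\xi_{k-1}$. We require $\sup_\Theta\E_{b,\Sigma}\sum_k|\alpha_k|^2<\infty$. The gain, that is, terminal wealth minus initial capital, is
\[
X=\sum_{k=1}^n\alpha_k^\top\xi_k .
\]
As in \cite{PWZ}, the investor pre-commits at time zero. We consider two criteria.
\begin{itemize}
\item \emph{Variance budget.} She requires $\Var_{b,\Sigma}(X)\le\vartheta$ on $\Theta$, for a given $\vartheta>0$, and wants a large expected gain.
\item \emph{Penalized criterion.} She wants $J_{b,\Sigma}=\E_{b,\Sigma}X-\lambda\Var_{b,\Sigma}(X)$ to be large, for a given $\lambda>0$. She requires at least that $J\ge0$ on $\Theta$, so that she never does worse than by not investing.
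\end{itemize}
We evaluate performance separately at each $\Sigma\in\Gamma$, under the worst drift compatible with $\Sigma$. A max-min value would record only the worst $\Sigma$, where nothing is gained by learning.

\subsection{Case of no model uncertainty}

If $(b,\Sigma)$ is known, the largest squared Sharpe ratio $(\E X)^2/\Var(X)$ is $(1+h|b|_\Sigma^2)^n-1$, see \cite{LN}. The optimal strategy fixes a target and invests in proportion to the gap between the target and the current gain. We set
\[
V(\Sigma)=(1+hr(\Sigma))^n-1,\qquad V^*=V(\Sigma^*).
\]
Thus $\sqrt{V(\Sigma)}$ is the benchmark for an investor who is told $\Sigma$, and $\sqrt{V^*}$ is the robust benchmark. Under {\bf (A)}, $1+V=(1+o(1))e^{rT}$ uniformly on $\Gamma$. No strategy can guarantee $J>V^*/(4\lambda)$ on $\Theta$. This number is the discrete counterpart of the robust value $(e^{r^*T}-1)/(4\lambda)$ found in \cite{PWZ}.

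\section{Efficient frontier and separation principle}

For a Lipschitz function $m$ on $\Gamma$, define
\[
H[m]=\frac{m^2}{V}+\frac{|\nabla m|^2}{n},\qquad\text{and put}\qquad c=1+\delta\sqrt{\frac{T}{2n}} .
\]
Then $c=1$ if the drift is known, and $c\to1$ under {\bf (A)}.

\begin{Theorem}[Efficient frontier with learning]\label{frontier}
\leavevmode
\begin{enumerate}
\item[(i)] For every strategy, the function $m(\Sigma)=\E_{b^*(\Sigma),\Sigma}X$ is Lipschitz, and
\[
\Var_{b^*(\Sigma),\Sigma}(X)\ \ge\ c^{-2}H[m](\Sigma),\qquad\Sigma\in\Gamma .
\]
\item[(ii)] Assume {\bf (A)}. Let $m=m_n$ be positive Lipschitz functions with $\sup_\Gamma|\nabla m|/m\le n^{o(1)}$. Then there are strategies such that, uniformly in $(b,\Sigma)\in\Theta$,
\[
\E_{b,\Sigma}X\ge(1-o(1))\,m(\Sigma),\qquad
\Var_{b,\Sigma}(X)\le(1+o(1))\sup_{\dist(\Sigma,\Sigma')\le n^{-1/3}}H[m](\Sigma').
\]
\end{enumerate}
\end{Theorem}

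\begin{Theorem}[Separation principle with learning]\label{separation}
There is a largest nonnegative Lipschitz function $\Sc$ on $\Gamma$ such that
\begin{equation}\label{eikonal}
\frac{\Sc^2}{V}+\frac{|\nabla\Sc|^2}{n}\le1 .
\end{equation}
\begin{enumerate}
\item[(i)] Every strategy with variance at most $\vartheta$ on $\Theta$ satisfies $\E_{b^*(\Sigma),\Sigma}X\le c\sqrt\vartheta\,\Sc(\Sigma)$ on $\Gamma$. Under any other drift compatible with $\Sigma$, the expected gain exceeds this bound by at most $2\delta\sqrt{\vartheta T}$.
\item[(ii)] Under {\bf (A)}, there are strategies with variance at most $\vartheta$ on $\Theta$ such that $\E_{b,\Sigma}X\ge(1-o(1))\sqrt\vartheta\,\Sc(\Sigma)$ uniformly on $\Theta$.
\item[(iii)] We have $\max(\sqrt{V^*},\Ec/\sqrt2)\le\Sc\le\Ec$, where
\[
\Ec(\Sigma)=\min_{\Sigma'\in\Gamma}\big\{\sqrt{V(\Sigma')}+\sqrt n\,\dist(\Sigma,\Sigma')\big\}.
\]
\end{enumerate}
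\end{Theorem}

\begin{Theorem}[Penalized criterion]\label{penalized}
\leavevmode
\begin{enumerate}
\item[(i)] Every strategy with $J\ge0$ on $\Theta$ satisfies $J_{b^*(\Sigma),\Sigma}\le c^2\Sc(\Sigma)^2/\lambda$ on $\Gamma$.
\item[(ii)] Under {\bf (A)}, there are strategies such that, uniformly on $\Theta$,
\[
J_{b,\Sigma}\ge(1-o(1))\,\frac{\Sc(\Sigma)^2+3V^*}{16\lambda}.
\]
In particular, they asymptotically guarantee the robust value $V^*/(4\lambda)$.
\end{enumerate}
\end{Theorem}

\noindent{\bf Interpretation.} The budget problem splits into two steps. First one computes $\Sc$, which depends only on the risk premium function and the Fisher geometry of $\Gamma$. We call it the \emph{budgeted Sharpe ratio}. Then one runs the classical strategy, with an estimated allocation and a target read off $\Sc$ at the estimated covariance.

The allocation is easy to learn. The difficulty lies in the target. To earn more in a favourable market the investor must raise her target there. The target then inherits the noise of the estimate, which adds $|\nabla m|^2/n$ to the variance. Since $\sqrt V$ varies exponentially with $r(\Sigma)T$, following it requires exponentially many observations.

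\begin{Remark}[The three classical formulations]
Under {\bf (A)}, a constant $m$ in Theorem \ref{frontier}(ii) gives variance at most $(1+o(1))m^2/V$. So an investor who minimizes variance for a prescribed mean loses nothing asymptotically by not knowing $\Sigma$. With a known model, this formulation is equivalent to our two criteria. With an unknown covariance it is not.
\end{Remark}

\begin{Remark}[Random correlations]
The scenarios of \cite{PWZ} include random coefficients. Our upper bounds on performance remain valid if the guarantees are imposed on such a larger class, but our constructions concern constant parameters. This restriction is necessary. Suppose that the budget must also hold under $\frac12\Pb_{b,\Sigma}+\frac12\Pb_{b^*(\Sigma^*),\Sigma^*}$. The variance under this mixture is at least a quarter of the squared difference of the two means. Hence $\E_{b,\Sigma}X\le\sqrt\vartheta(\sqrt{V^*}+2)$, whatever $n$ is.
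\end{Remark}

The rest of this section proves the three theorems.

\subsection{The lower bound on the variance}

\begin{proof}[Proof of Theorem \ref{frontier}(i)]
Fix $\Sigma$, put $b=b^*(\Sigma)$, and work under $\Pb_{b,\Sigma}$. The vectors $G_k=(h\Sigma)^{-1/2}(\xi_k-bh)$ are independent and standard normal. Let
\[
Z=\prod_{k=1}^nz_k,\qquad z_k=1-\sqrt h\,b^\top\Sigma^{-1/2}G_k .
\]
Then $\E z_k=1$, $\E z_k^2=1+hr(\Sigma)$ and $\E[z_k\xi_k]=0$. Hence $\Var(Z)=V(\Sigma)$ and $\E[ZX]=0$, so $\Cov(X,Z)=-m(\Sigma)$.

The Gaussian likelihood ratio $d\Pb_{b',\Sigma'}/d\Pb_{b,\Sigma}$ is differentiable at $(b,\Sigma)$ as a map into $L^2(\Pb_{b,\Sigma})$. Its derivative in the direction $(\dot b,\dot\Sigma)$ is $s_1+s_2$, where, with $M=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$,
\[
s_1=\sqrt h\sum_k\dot b^\top\Sigma^{-1/2}G_k,\qquad s_2=\frac12\sum_k(G_k^\top MG_k-\tr M).
\]
So $(b',\Sigma')\mapsto\E_{b',\Sigma'}X$ is differentiable, with derivative $\Cov(X,s_1+s_2)$. Moreover $\E s_1^2=T|\dot b|_\Sigma^2$ and $\E s_2^2=n\|\dot\Sigma\|_\Sigma^2$.

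The $k$-th term of $s_2$ is orthogonal to affine functions of $G_k$. Therefore $\Cov(s_2,Z)=0$. For $\|\dot\Sigma\|_\Sigma=1$, Bessel's inequality gives
\begin{equation}\label{bessel}
\frac{m(\Sigma)^2}{V(\Sigma)}+\frac{\Cov(X,s_2)^2}{n}\le\Var(X).
\end{equation}
Now let $\dot b$ be the derivative of $b^*$ in the direction $\dot\Sigma$. By \eqref{logR}, $|\dot b|_\Sigma\le\delta/\sqrt2$, so that
\[
|\Cov(X,s_1)|/\sqrt n\le(c-1)\sqrt{\Var(X)} .
\]
The triangle inequality in $\R^2$ yields $\sqrt{H[m](\Sigma)}\le c\sqrt{\Var(X)}$. The variance is bounded on $\Theta$, so $m$ has a bounded derivative on the convex set $\Gamma$ and is Lipschitz.
\end{proof}

\subsection{A strategy which attains the bound}

Assume {\bf (A)} and let $m$ be as in Theorem \ref{frontier}(ii). Fix $\eta\in(0,1/4)$ and set
\[
\zeta=\eta/10,\qquad n_1=\lceil n^{1-\zeta}\rceil,\qquad n_2=\lfloor(1-\eta)n\rfloor,\qquad f=m\,(1+1/V).
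\]
For $i=1,2$, let $Q_i$ be the unbiased sample covariance of $\xi_1,\dots,\xi_{n_i}$, divided by $h$. Let $\Pi_\Sigma$ be the projection onto $\Gamma$ for the Euclidean norm $\|\cdot\|_\Sigma$. As usual in two-step estimation, a preliminary estimate supplies the norm for the final one:
\[
\Sigma_1=\Pi_{\Sigma^*}Q_1,\qquad\Sigma_2=\Pi_{\Sigma_1}Q_2,\qquad F_i=f(\Sigma_i).
\]
With $X_k$ denoting the gain after $k$ periods, the strategy is
\[
\alpha_k=\begin{cases}0,&k\le n_1,\\ (F_1-X_{k-1})\,\kappa(\Sigma_1),&n_1<k\le n_2,\\ (F_2-X_{k-1})\,\kappa(\Sigma_1),&n_2<k\le n.\end{cases}
\]
Two targets are used because reaching a target may take nearly the whole horizon, while estimating it efficiently takes nearly all the data. The investor first pursues a rough target and then makes a small correction.

The targets and the allocation are bounded, so the integrability requirement holds. Let $Y_1$ and $Y_2$ be the products of the factors $1-\kappa(\Sigma_1)^\top\xi_k$ over $n_1<k\le n_2$ and over $n_2<k\le n$, and let $Y=Y_1Y_2$. Each period multiplies the gap to the target by one such factor. Hence
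\begin{equation}\label{wealth}
X=F_2-(F_2-F_1)Y_2-F_1Y .
\end{equation}

Fix the true model $(b,\Sigma)\in\Theta$. The letter $\omega$ denotes a deterministic quantity bounded by $n^{o(1)}$, which may change from line to line. All estimates are for large $n$ and are uniform in $(b,\Sigma)$. When used as numbers, $m,f,V,r$ are evaluated at $\Sigma$. For the analysis we introduce
\[
\Sigma_3=\Pi_\Sigma Q_2,\qquad F_3=f(\Sigma_3),\qquad\Omega_i=\{\|Q_i-\Sigma\|_\Sigma\le n^{\zeta-1/2}\},\qquad\Omega_0=\Omega_1\cap\Omega_2 .
\]
Let $\Lambda_m$ and $\Lambda_f$ be the suprema of $|\nabla m|$ and $|\nabla f|$ on the ball $\{\dist(\Sigma,\cdot)\le n^{-1/3}\}$.

The norms $\|\cdot\|_{\Sigma'}$, $\Sigma'\in\Gamma$, agree within a factor $L$. Using segments, we get $\diam\Gamma\le L^2\sqrt d\le\omega$. Also $r^*T\le V\le e^\omega$, so $V$ is bounded away from zero. By \eqref{logR} and the assumption on $m$,
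\begin{equation}\label{slopes}
|\nabla\log V|+|\nabla\log m|+|\nabla\log f|\le\omega\ \text{ on }\Gamma,\qquad\text{and so}\qquad\max_\Gamma f\le e^\omega m .
\end{equation}
We use three lemmas, which are proved in Appendix A.

\begin{Lemma}[Estimation]\label{est}
We have $\Pb(\Omega_0^c)\le\exp(-n^{\zeta/2})$. The bound $\|\Sigma_i-\Sigma\|_\Sigma\le\omega n^{\zeta-1/2}$ holds on $\Omega_1$ for $i=1$, and on $\Omega_2$ for $i=2,3$. On $\Omega_0$, we have $\|\Sigma_2-\Sigma_3\|_\Sigma\le\omega n^{2\zeta-1}$.
\end{Lemma}

\begin{Lemma}[Tracking]\label{track}
Let $Y'$ be the product of the factors $1-\kappa(\Sigma_1)^\top\xi_k$ over a block of consecutive periods after $n_1$, of total duration $t$. Let $\E'$ denote expectation given the returns before the block, and let $a=\kappa(\Sigma)^\top b$. Then $r\le a\le\bar R$ and $\E'[Y'^4]\le e^\omega$. On $\Omega_1$,
\[
\E'[Y']=(1+o(1))e^{-at},\qquad\E'[Y'^2]=(1+o(1))e^{-(2a-r)t}.
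\]
\end{Lemma}

\begin{Lemma}[Noise in the target]\label{noise}
$\displaystyle\Var(F_3)\le(1+o(1))\frac{\Lambda_f^2}{(1-\eta)n}+o\Big(\frac{m^2}{V}\Big)$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{frontier}(ii)]
Put $\sigma^2=m^2/V+\Lambda_m^2/n$. By \eqref{slopes}, $m^2/V$ varies by a factor $1+o(1)$ on the ball, so $\sigma^2$ is at most $1+o(1)$ times the supremum in the statement. It suffices to prove
\[
\E X\ge(1-o(1))m,\qquad\Var(X)\le(1+o(1))\sigma^2/(1-\eta),
\]
since we can then let $\eta$ tend to zero slowly enough.

\medskip
\noindent$\bullet$ \emph{Step 1. The exceptional event.} The variables $F_i/m$ are bounded by $e^\omega$, and $Y_1,Y_2,Y$ have fourth moments at most $e^\omega$. Also $V\le e^\omega$. By Lemma \ref{est} and the Cauchy--Schwarz inequality, the restriction to $\Omega_0^c$ of each term in \eqref{wealth} and \eqref{remainder} has $L^2$ norm $o(m/\sqrt V)$. The same holds for $F_3$ and $fY$. We absorb these contributions without further comment.

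\medskip
\noindent$\bullet$ \emph{Step 2. The mean.} The idle time satisfies $n_1h\bar R\le\omega n^{-\zeta}$. Lemma \ref{track}, together with $a\ge r$ and $\liminf r^*T>0$, gives
\begin{equation}\label{Y}
\E Y\le\frac{1+o(1)}{1+V},\qquad
f^2\Var(Y)\le(1+o(1))f^2e^{-2rT}(e^{rT}-1)=(1+o(1))\frac{m^2}{V}.
\end{equation}
On $\Omega_0$ we have $|F_i-f|\le\omega n^{\zeta-1/2}m$. Hence, by \eqref{wealth},
\begin{equation}\label{crude}
\|X-f(1-Y)\|_{L^2}\le\omega n^{\zeta-1/2}m+o(m/\sqrt V).
\end{equation}
It follows that $\E X\ge f(1-\E Y)-o(m)\ge(1-o(1))m$.

\medskip
\noindent$\bullet$ \emph{Step 3. The variance when $V\le\sqrt n$.} The right side of \eqref{crude} is then $o(m/\sqrt V)$. By \eqref{Y}, $\Var(X)\le(1+o(1))m^2/V$.

\medskip
\noindent$\bullet$ \emph{Step 4. The variance when $V>\sqrt n$.} Now $\Lambda_f\le(1+o(1))\Lambda_m+\omega m/V$, and so $\Lambda_f/\sqrt n\le\Lambda_m/\sqrt n+o(\sigma)$. Rewrite \eqref{wealth} as
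\begin{equation}\label{remainder}
X-(F_3-fY)=(F_2-F_3)-(F_2-F_1)Y_2-(F_1-f)Y .
\end{equation}
On $\Omega_0$, the segments joining $\Sigma,\Sigma_1,\Sigma_2,\Sigma_3$ lie in the ball. Lemma \ref{est} therefore gives
\[
|F_2-F_3|\le\omega n^{2\zeta-1}\Lambda_f,\qquad|F_2-F_1|+|F_1-f|\le\omega n^{\zeta-1/2}\Lambda_f .
\]
On $\Omega_1$, the conditional second moments of $Y_2$ and $Y$ are at most $2e^{-\eta rT}\le2n^{-\eta/2}$. Since $\zeta<\eta/4$, the right side of \eqref{remainder} has $L^2$ norm $o(\sigma)$.

It remains to bound the variance of $F_3-fY$. Let $\tilde Y$ be the conditional expectation of $Y$ given $\xi_1,\dots,\xi_{n_2}$. Then $\Cov(F_3,Y)=\Cov(F_3,\tilde Y)$. Let $t_1$ and $t_2\ge\eta T$ be the durations of the two trading phases. By Lemma \ref{track},
\[
\E\tilde Y^2\le(1+o(1))e^{-rt_1-2rt_2}+o(1/V)\le2e^{-rT}n^{-\eta/2}+o(1/V)=o(1/V).
\]
Lemma \ref{noise} gives $\Var(F_3)=O(\sigma^2)$, so $f\Cov(F_3,Y)=o(\sigma^2)$. Using Lemma \ref{noise} again, and \eqref{Y},
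\[
\Var(F_3-fY)\le\frac{\Lambda_m^2}{(1-\eta)n}+\frac{m^2}{V}+o(\sigma^2).
\]
This proves the required bound.
\end{proof}

\subsection{The two criteria}

\begin{proof}[Proof of Theorem \ref{separation}]
Let $\Uc$ be the set of nonnegative Lipschitz functions $u$ with $H[u]\le1$. It contains the constant $\sqrt{V^*}$. It is stable under maxima, since $H[u_1\vee u_2]\le H[u_1]\vee H[u_2]$. A continuous function $u$ belongs to $\Uc$ exactly when $0\le u\le\sqrt V$ and its increment along each path is at most $\int\sqrt{n(1-u^2/V)}\,\|\dot\Sigma_t\|_{\Sigma_t}dt$. So $\Uc$ is equicontinuous and closed under uniform limits. Its supremum $\Sc$ is therefore a uniform limit of finite maxima, and belongs to $\Uc$.

(i) By Theorem \ref{frontier}(i), $|m|/(c\sqrt\vartheta)\in\Uc$. The derivative of the expected gain with respect to the drift is $\Cov(X,s_1)$, which is at most $\sqrt{\vartheta T}\,|\dot b|_\Sigma$. The drift ellipsoid has diameter $2\delta$, which gives the second claim.

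(ii) Let $K=(1+\sup_\Gamma|\nabla\log V|)\log n\le n^{o(1)}$ and
\begin{equation}\label{u}
u=\max\big\{\Sc,\ \min(\sqrt V,\sqrt n/K)\big\}.
\end{equation}
The second function in the maximum is at most $\sqrt V$ and has slope at most $\sqrt n/\log n$. Hence $H[u]\le1+(\log n)^{-2}$. On the open set $\{\sqrt V<\sqrt n/K\}$ we have $u=\sqrt V$. Elsewhere $u\ge\sqrt n/K$ and $|\nabla u|\le\sqrt n$. In both cases $|\nabla u|\le Ku$. Apply Theorem \ref{frontier}(ii) with $m=u$, and multiply the strategy by a factor $(1-o(1))\sqrt\vartheta$ so that the budget is met.

(iii) We have $\Sc(\Sigma)\le\Sc(\Sigma')+\sqrt n\dist(\Sigma,\Sigma')$ and $\Sc\le\sqrt V$, so $\Sc\le\Ec$. Conversely, $\Ec\le\sqrt V$ and $|\nabla\Ec|\le\sqrt n$, so $\Ec/\sqrt2\in\Uc$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{penalized}]
(i) The condition $J\ge0$ and Theorem \ref{frontier}(i) give $m\ge0$ and $H[m]\le c^2m/\lambda$. Put $w=\sqrt{\lambda m}/c$. Where $m>0$,
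\[
H[w]=\frac{\lambda}{c^2m}\Big(\frac{m^2}{V}+\frac{|\nabla m|^2}{4n}\Big)\le1 .
\]
So $(w-\varepsilon)_+\in\Uc$ for every $\varepsilon>0$, and $w\le\Sc$. Since $J_{b^*(\Sigma),\Sigma}\le m(\Sigma)$, the claim follows.

(ii) By scaling we may take $4\lambda=1$. With $u$ as in \eqref{u}, let $m=(u^2+3V^*)/2$. Since $u^2\ge V^*$, we have $u^2/2\le m\le2u^2$. Hence $|\nabla m|\le2Km$ and
\[
H[m]=\frac{m^2}{u^2}\,\frac{u^2}{V}+u^2\,\frac{|\nabla u|^2}{n}\le2mH[u]\le(2+o(1))m .
\]
Theorem \ref{frontier}(ii) gives a strategy with $J\ge(1-o(1))m-\frac14(2+o(1))m=(1-o(1))m/2$. As $u\ge\Sc$, this is the claim.
\end{proof}

\paragraph{Conclusion of Part I.} Under {\bf (A)}, the cost of not knowing the covariance is described by the single term $|\nabla m|^2/n$. The budget problem is solved with the sharp constant. For the penalized criterion, the two bounds of Theorem \ref{penalized} differ by a factor of at most $16+o(1)$. We do not prove attainability when $d$ grows like a power of $n$, although the upper bounds on performance still hold there.

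\section*{Part II: Applications}

\section{Applications and examples}

We now compute $\Sc$. By Theorem \ref{penalized}, each result also gives the order of the penalized value. The proofs are in Appendix B.

\begin{Theorem}[Three regimes]\label{median}
Under {\bf (A)}, uniformly on $\Gamma$,
\[
\log(1+\Sc(\Sigma)^2)=(1+o(1))\,\operatorname{median}\{r^*T,\ \log n,\ r(\Sigma)T\}.
\]
Moreover, for fixed $\varepsilon>0$, we have $\Sc\sim\sqrt{V^*}$ if $r^*T\ge(1+\varepsilon)\log n$, and $\Sc(\Sigma)\sim\sqrt{V(\Sigma)}$ if $r(\Sigma)T\le(1-\varepsilon)\log n$.
\end{Theorem}

\begin{Remark}[Financial interpretation]
In the first regime, learning adds nothing to first order. In the last, it is as good as being told the covariance. In between, $\Sc=n^{1/2+o(1)}$, and performance is set by the amount of data rather than by the quality of the market. The covariance is estimated with vanishing error in all three regimes.
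\end{Remark}

\subsection{Long horizons and anti-diversification}

For $s\ge r^*$, let $D(\Sigma,s)=\dist(\Sigma,\{r\le s\})$.

\begin{Theorem}\label{long}
Fix $\Theta$ and $\Sigma\in\Gamma$. Let $T\to\infty$ with $T\le n^{o(1)}$ and $(\log n)/T\to\ell$. Suppose that $\nu=\max(r^*,\ell)$ is smaller than $r(\Sigma)$. Then
\[
\Sc(\Sigma)\sim e^{r^*T/2}+\sqrt n\,D(\Sigma,\nu).
\]
\end{Theorem}

\noindent$\bullet$ {\bf Two-asset model.} Let the volatilities be known, and let the estimated Sharpe ratios satisfy $|\hat\beta_1|>|\hat\beta_2|$. Suppose that the correlation interval contains the Sharpe ratio proximity $\hat\varrho=\hat\beta_2/\hat\beta_1$. This is the anti-diversification case of \cite{PWZ}, in which the robust investor holds only the first asset. We have
\[
|\hat b|^2_{\Sigma(\rho)}=\hat\beta_1^2+\frac{(\hat\beta_2-\rho\hat\beta_1)^2}{1-\rho^2},
\qquad\Big\|\frac{d\Sigma}{d\rho}\Big\|_{\Sigma(\rho)}=\frac{\sqrt{1+\rho^2}}{1-\rho^2}.
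\]
So $\hat\varrho$ is the unique worst correlation, and $r^*=(|\hat\beta_1|-\delta)^2$. If $n\sim Ae^{r^*T}$ for a constant $A>0$, then
\[
\frac{\Sc(\Sigma(\rho))}{\sqrt{V^*}}\ \longrightarrow\ 1+\sqrt A\,\Big|\int_{\hat\varrho}^{\rho}\frac{\sqrt{1+x^2}}{1-x^2}\,dx\Big| .
\]
This is the exact limiting factor by which learning the correlation and trading the second asset improve on anti-diversification.

\subsection{Large markets and partial diversification}

Let $\mathbf 1$ be the vector of ones and $C_t=(1-t)I+t\mathbf 1\mathbf 1^\top$.

\begin{Theorem}\label{large}
Fix the horizon $T$.
\begin{enumerate}
\item[(i)] (Ambiguous correlations.) Fix $\beta>0$ and $\bar\rho\in(0,1)$. Let $\hat b=\beta\mathbf 1$, $\delta=0$ and $d\le n^{o(1)}$. Suppose that $\Gamma$ consists of correlation matrices with eigenvalues bounded below by a fixed positive constant, and contains $I$ and $C_{\bar\rho}$. Put
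\[
d_n=\frac{\log n}{\beta^2T}.
\]
If $d\le(1-\varepsilon)d_n$ for a fixed $\varepsilon>0$, then $\Sc(I)\sim\sqrt{e^{\beta^2dT}-1}$. If $d\ge d_n$, then $\Sc(I)=n^{1/2+o(1)}$, and a budgeted Sharpe ratio $n^{1/2+o(1)}$ is attained by trading only $\lceil d_n\rceil$ assets.
\item[(ii)] (A possible hidden factor.) Assume {\bf (A)}, with $\delta$ fixed. Suppose that $\Gamma$ contains $\Sigma+t\hat b\hat b^\top$ for $0\le t\le t_0$, where $t_0>0$ is fixed, and that $\liminf r(\Sigma)T/\log n>1$. Then
\[
\Sc(\Sigma)\sim\sqrt{\frac n2}\ \log\frac{r(\Sigma)T}{\log n}.
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}[Financial interpretation]
With known correlations, each additional asset in (i) multiplies the Sharpe ratio by about $e^{\beta^2T/2}$. With learned correlations, this growth stops at $d_n$ assets. In (ii) the volatilities are also ambiguous, and the investor cannot rule out that expected returns compensate for a single common factor. If the assets are in fact uncorrelated with Sharpe ratio $\beta$, her performance is asymptotically $\sqrt{n/2}\,\log(d/d_n)$. It then grows only logarithmically with the number of assets.
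\end{Remark}

\section{A numerical illustration}

The upper bounds in Theorem \ref{separation} involve no asymptotics. Take $d=100$ uncorrelated assets with known Sharpe ratio $\beta=0.3$, and $T=10$ years. Suppose that the investor cannot exclude a common correlation of $0.1$. The eigenvalues of $C_t$ are $1+(d-1)t$ and $1-t$, so
\[
\dist(I,C_{0.1})\le\frac{\log10.9+\sqrt{99}\,|\log0.9|}{\sqrt2}<2.431,\qquad\sqrt{V(C_{0.1})}\le e^{45/10.9}<62.1 .
\]
Hence $\Sc(I)\le62.1+2.431\sqrt n$. With known correlations, the Sharpe ratio would exceed $10^{19}$ at both frequencies below.

\begin{center}
\begin{tabular}{lccc}
\hline
Sampling & $n$ & Bound on $\Sc(I)$ & Assets that suffice to exceed it with known correlations\\
\hline
Daily & $2\,520$ & $185$ & $12$\\
Five minutes & $196\,560$ & $1\,140$ & $16$\\
\hline
\end{tabular}
\end{center}

\paragraph{Conclusion of Part II.} For a dynamic mean-variance investor with a variance budget or a variance penalty, accurate estimation of correlations does not remove the cost of correlation ambiguity. This supports the use of the robust benchmark of \cite{PWZ} at long horizons, even when data are plentiful. Our results bound the gain from diversification. They do not say that an optimal learning strategy must hold few assets. They also rely on variance as the measure of risk, and we make no claim about expected utility.

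\appendix
\section*{Appendix}

\section{Proofs of the lemmas}

The construction is equivariant under invertible linear changes of the assets. We may therefore assume that $\Sigma=I$, and we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Fisher norm and inner product at $I$. Whatever the drift is, $Q_i$ has the law of $GG^\top/p$, where $p=n_i-1$ and $G$ is a $d\times p$ matrix of independent standard normal variables.

\subsection{Proof of Lemma \ref{est}}

Each entry of $GG^\top/p-I$ is an average of $p$ independent centred subexponential variables. Bernstein's inequality at level $n^{\zeta-1/2}/d$ and a union bound give
\[
\Pb(\Omega_0^c)\le4d^2\exp(-c_0n^\zeta/d^2)\le\exp(-n^{\zeta/2}),
\]
where $c_0>0$ is an absolute constant.

Each projection fixes $I$ and is $1$-Lipschitz for its own norm. The norms agree within a factor $L$. Hence $\|\Sigma_1-I\|\le L^2\|Q_1-I\|$, and $\|\Sigma_i-I\|\le L^2\|Q_2-I\|$ for $i=2,3$.

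On $\Omega_0$, the eigenvalues of $\Sigma_1$ are within $\omega n^{\zeta-1/2}$ of one. So for some $\tau\le\omega n^{\zeta-1/2}$ and all symmetric $M,M'$,
\[
|\langle M,M'\rangle_{\Sigma_1}-\langle M,M'\rangle|\le\tau\|M\|\,\|M'\| .
\]
Put $\Delta=\Sigma_2-\Sigma_3$. The variational inequalities for the two projections read $\langle Q_2-\Sigma_2,\Delta\rangle_{\Sigma_1}\ge0$ and $\langle Q_2-\Sigma_3,\Delta\rangle\le0$. Therefore
\[
(1-\tau)\|\Delta\|^2\le\|\Delta\|_{\Sigma_1}^2\le\langle Q_2-\Sigma_3,\Delta\rangle_{\Sigma_1}\le\tau\|Q_2-\Sigma_3\|\,\|\Delta\| .
\]
Since $\|Q_2-\Sigma_3\|\le\|Q_2-I\|\le n^{\zeta-1/2}$, we get $\|\Delta\|\le\omega n^{2\zeta-1}$.\qed

\subsection{Proof of Lemma \ref{track}}

We have $\kappa(I)=\sqrt r\,\hat b/|\hat b|$ and $|b-\hat b|\le\delta$. So $a\ge\sqrt r(|\hat b|-\delta)=r$, and $a\le\sqrt r\,|b|\le\bar R$.

Put $a_1=\kappa(\Sigma_1)^\top b$ and $q_1=|\kappa(\Sigma_1)|^2$. Given the returns before the block, its factors are independent with law $N(1-ha_1,hq_1)$. We always have $q_1\le L\bar R$ and $|a_1|\le\sqrt L\,\bar R$. So each factor has fourth moment at most $1+\omega/n$, and $\E'[Y'^4]\le e^\omega$.

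On $\Omega_1$, the formula for $\kappa$ gives $|\kappa(\Sigma_1)-\kappa(I)|\le C|\hat b|\,\|\Sigma_1-I\|$ with an absolute constant $C$. Hence
\[
T|a_1-a|+T|q_1-r|\le\omega n^{\zeta-1/2}.
\]
The first two conditional moments of $Y'$ are $(1-ha_1)^{t/h}$ and $((1-ha_1)^2+hq_1)^{t/h}$. Their logarithms are $-a_1t$ and $-(2a_1-q_1)t$, up to errors of order $nh^2\bar R^2\le\omega/n$. This proves the lemma.\qed

\subsection{Proof of Lemma \ref{noise}}

Let $p=n_2-1$. The variable $F_3$ has the law of $\Phi(G)=f(\Pi_I(GG^\top/p))$. The function $\Phi$ is bounded, locally Lipschitz and even. Its Hermite expansion has no term of degree one, so the Gaussian Poincar\'e inequality holds with the improved constant $1/2$:
\[
\Var(\Phi(G))\le\tfrac12\,\E|\nabla_G\Phi|^2 .
\]
Write $Q_2=GG^\top/p$. The differential of $G\mapsto Q_2$, from the Frobenius norm to $\|\cdot\|$, has norm at most $\sqrt2\,\|G\|_{\rm op}/p=\sqrt{2\|Q_2\|_{\rm op}/p}$. The map $\Pi_I$ is $1$-Lipschitz, and $\|M\|_{\Sigma_3}\le\|\Sigma_3^{-1}\|_{\rm op}\|M\|$. Therefore, almost everywhere,
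\[
\tfrac12|\nabla_G\Phi|^2\le\frac1p\,\|Q_2\|_{\rm op}\,\|\Sigma_3^{-1}\|_{\rm op}^2\,|\nabla f|(\Sigma_3)^2 .
\]
On $\Omega_2$, the right side is at most $(1+o(1))\Lambda_f^2/p$, by Lemma \ref{est}. By \eqref{slopes} it is always at most $e^\omega m^2\|Q_2\|_{\rm op}$. Since $\E\|Q_2\|_{\rm op}^2\le\E(\tr Q_2)^2\le3d^2$, the Cauchy--Schwarz inequality shows that $\Omega_2^c$ contributes $o(m^2/V)$.\qed

\section{Proofs of the results of Section 4}

\subsection{Proof of Theorem \ref{median}}

The function $u$ of \eqref{u}, divided by $\sqrt{1+(\log n)^{-2}}$, belongs to $\Uc$. Together with Theorem \ref{separation}(iii), this gives
\[
\max\big\{\sqrt{V^*},\ (1-o(1))\min(\sqrt V,\sqrt n/K)\big\}\le\Sc\le\min\big\{\sqrt V,\ \sqrt{V^*}+\sqrt n\,\diam\Gamma\big\}.
\]
Here $K$ and $\diam\Gamma$ are at most $n^{o(1)}$. Also $\log(1+V)=rT+o(1)$ uniformly, and $r^*T$ is bounded away from zero. All the assertions follow.\qed

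\subsection{Proof of Theorem \ref{long}}

We first record two general bounds. For $s\ge r^*$, put $V_s=(1+hs)^n-1$. Theorem \ref{separation}(iii) gives
\begin{equation}\label{up}
\Sc(\Sigma)\le\sqrt{V_s}+\sqrt n\,D(\Sigma,s).
\end{equation}
For $\gamma\in(0,1)$ we also have
\begin{equation}\label{low}
\Sc(\Sigma)\ge\sqrt{V^*}+\gamma\sqrt n\,D(\Sigma,s)\qquad\text{if }\ (\sqrt{V^*}+\sqrt n\,\diam\Gamma)^2\le(1-\gamma^2)V_s .
\end{equation}
Indeed, let $v$ be the function on the right of the first inequality. On the open set $\{r<s\}$, it is the constant $\sqrt{V^*}$. On $\{r\ge s\}$, we have $v^2/V\le1-\gamma^2$ and $|\nabla v|^2/n\le\gamma^2$. So $v\in\Uc$.

In a fixed market, $s\mapsto D(\Sigma,s)$ is right-continuous by compactness. It is left-continuous at each $s>r^*$. Indeed, $\Sigma'\mapsto|\hat b|_{\Sigma'}^2$ is convex, so moving a point of $\{r\le s\}$ slightly towards $\Sigma^*$ brings it into $\{r<s\}$. Moreover $D(\Sigma,\nu)>0$.

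Condition {\bf (A)} holds. For fixed $s>\nu$ and $\gamma<1$, the condition in \eqref{low} is met for large $n$. Letting $s\downarrow\nu$ and $\gamma\uparrow1$ gives the lower bound. If $\ell\le r^*$, the upper bound is \eqref{up} with $s=r^*$. If $\ell>r^*$, use \eqref{up} with $r^*\le s<\ell$, for which $V_s=o(n)$, and let $s\uparrow\ell$.\qed

\subsection{Proof of Theorem \ref{large}}

(i) We have $L=O(d)$, $\bar R=O(d)$ and $r(I)=\beta^2d$. Every correlation matrix $C$ satisfies $\mathbf 1^\top C^{-1}\mathbf 1\ge d^2/(\mathbf 1^\top C\mathbf 1)\ge1$. Hence
\[
\beta^2\le r^*\le r(C_{\bar\rho})=\frac{\beta^2d}{1+(d-1)\bar\rho}\le\frac{\beta^2}{\bar\rho}.
\]
So {\bf (A)} holds and $r^*T$ is bounded. Theorem \ref{median} gives both formulas. The submarket of the first $\lceil d_n\rceil$ assets satisfies the same hypotheses, and a strategy which meets the budget there meets it in the whole market. Theorem \ref{separation}(ii) then gives the last claim.

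(ii) Let $\Sigma_t=\Sigma+t\hat b\hat b^\top$ and $R_t=|\hat b|^2_{\Sigma_t}$. Then $R_t=R_0/(1+tR_0)\le1/t$. In particular $r^*\le1/t_0$, and $V^*$ is bounded. Moreover
\[
\|\dot\Sigma_t\|_{\Sigma_t}=\frac{R_t}{\sqrt2},\qquad\frac{d}{dt}\log R_t=-R_t,
\]
so this path achieves equality in \eqref{logR}. Consequently
\[
D(\Sigma,s)=\frac1{\sqrt2}\log\frac{(\sqrt{r(\Sigma)}+\delta)^2}{(\sqrt s+\delta)^2},\qquad 1/t_0\le s\le r(\Sigma).
\]
Take $s_\pm=(1\pm\varepsilon)(\log n)/T$ with $\varepsilon$ small. Then
\[
\sqrt2\,D(\Sigma,s_\pm)=\log\frac{r(\Sigma)T}{\log n}-\log(1\pm\varepsilon)+o(1),
\]
and the first term on the right is bounded away from zero. Apply \eqref{up} with $s_-$, for which $V_{s_-}\le n^{1-\varepsilon}$. Apply \eqref{low} with $s_+$, which is allowed because $V_{s_+}\sim n^{1+\varepsilon}$ and $\diam\Gamma\le n^{o(1)}$. Letting $\varepsilon\downarrow0$ and $\gamma\uparrow1$ completes the proof.\qed

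\begin{thebibliography}{99}
\small
\bibitem{BM} N.~B\"auerle and A.~MacKay (2026). Mean-variance optimization in ambiguous financial markets with learning. arXiv:2606.11318.
\bibitem{BL} L.~D.~Brown and M.~G.~Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics} 24.
\bibitem{DNP} C.~De Franco, J.~Nicolle and H.~Pham (2018). Bayesian learning for the Markowitz portfolio selection problem. arXiv:1811.06893.
\bibitem{DGU} V.~DeMiguel, L.~Garlappi and R.~Uppal (2009). Optimal versus naive diversification: how inefficient is the $1/N$ portfolio strategy? \emph{Review of Financial Studies} 22.
\bibitem{ES} L.~G.~Epstein and M.~Schneider (2007). Learning under ambiguity. \emph{Review of Economic Studies} 74.
\bibitem{FP} K.~R.~French and J.~M.~Poterba (1991). Investor diversification and international equity markets. \emph{American Economic Review} 81.
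\bibitem{GUW} L.~Garlappi, R.~Uppal and T.~Wang (2007). Portfolio selection with parameter and model uncertainty: a multi-prior approach. \emph{Review of Financial Studies} 20.
\bibitem{HJ} L.~P.~Hansen and R.~Jagannathan (1991). Implications of security market data for models of dynamic economies. \emph{Journal of Political Economy} 99.
\bibitem{HL51} J.~L.~Hodges and E.~L.~Lehmann (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}.
\bibitem{HL52} J.~L.~Hodges and E.~L.~Lehmann (1952). The use of previous experience in reaching statistical decisions. \emph{Annals of Mathematical Statistics} 23.
\bibitem{HJZ} Y.~Huang, Y.~Jia and X.~Y.~Zhou (2024). Mean-variance portfolio selection by continuous-time reinforcement learning: algorithms, regret analysis, and empirical study. arXiv:2412.16175.
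\bibitem{IP} A.~Ismail and H.~Pham (2019). Robust Markowitz mean-variance portfolio selection under ambiguous covariance matrix. \emph{Mathematical Finance} 29.
\bibitem{JLTZ} J.~Jiang, J.~Liu, W.~Tian and X.~Zeng (2022). Portfolio concentration, portfolio inertia, and ambiguous correlation. \emph{Journal of Economic Theory} 203.
\bibitem{KZ} R.~Kan and G.~Zhou (2007). Optimal portfolio choice with parameter uncertainty. \emph{Journal of Financial and Quantitative Analysis} 42.
\bibitem{LN} D.~Li and W.-L.~Ng (2000). Optimal dynamic portfolio selection: multiperiod mean-variance formulation. \emph{Mathematical Finance} 10.
\bibitem{LZ} J.~Liu and X.~Zeng (2017). Correlation ambiguity and under-diversification. Working paper.
\bibitem{LL} P.~Liu and Y.~Liu (2026). Portfolio diversification and concentration under dependence uncertainty: a majorization approach. arXiv:2609.04496.
\bibitem{Merton} R.~C.~Merton (1980). On estimating the expected return on the market: an exploratory investigation. \emph{Journal of Financial Economics} 8.
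\bibitem{PWZ} H.~Pham, X.~Wei and C.~Zhou (2022). Portfolio diversification and model uncertainty: a robust dynamic mean-variance approach. \emph{Mathematical Finance} 32. arXiv:1809.01464.
\bibitem{Rao} C.~R.~Rao (1945). Information and the accuracy attainable in the estimation of statistical parameters. \emph{Bulletin of the Calcutta Mathematical Society} 37.
\bibitem{ZL} X.~Y.~Zhou and D.~Li (2000). Continuous-time mean-variance portfolio selection: a stochastic LQ framework. \emph{Applied Mathematics and Optimization} 42.
\end{thebibliography}

\end{document}
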